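# Predicting Supply from the Queue: Stability Region of Urban Networks and a 3/2 Delay Law under Independent Left-Turn Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Li showed that predicting the imminent saturation flow rate (I-SFR) enlarges a traffic network's stability region when the I-SFR is redrawn in every interval. Variation caused by the queued vehicles is different, because it is still there after a red light. We study such supply in point-queue networks without switching loss, where independent marks of vehicles and vehicle pairs decide who can cross together. We determine the stability region and give a decentralized BackPressure (BP) control that approaches it.

We then obtain sharp results for networks of four-legged intersections in which each left-turner is compatible with each opposing through vehicle independently. The frontier is explicit and is built from line segments and elliptic arcs. Suppose a bottleneck operates on such an arc. Then seeing only $k$ vehicles deep loses $\Theta(k^{-2/3})$ of capacity. At relative reserve $\epsilon$, the least mean queue among all controllers that observe only queued vehicles is $\Theta(\epsilon^{-3/2})$, so the classical order $1/\epsilon$ is unattainable. For an isolated pair of movements, previewing $O(\epsilon^{-3/2})$ approaching vehicles reduces the queue to $O(\epsilon^{-1}\log(1/\epsilon))$.

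**Keywords:** stability region; supply prediction; BackPressure; heavy traffic; last-passage percolation

## 1. Introduction

The discharge rate of a green phase depends on vehicle composition, turning behavior and the interplay between drivers. Lin and Li (2023) asked how knowledge of this rate affects a network. They modeled the I-SFR as independent across intervals and showed that better prediction enlarges the stability region. They examined the effect on delay by simulation only.

Their best predictor reads the vehicles in the queue, and this points to a feature outside their model. A controller can wait for a crossing cyclist to leave, but a hesitant driver stays at the stop line until served. Today's decision also determines which vehicles meet at the stop lines later. It therefore pays to predict beyond the next interval. However, a controller that reads the queue can look far ahead only if the queue is long. Capacity, knowledge and delay become tied together.

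This paper quantifies that tie. Throughout, queues have unlimited storage, switching is free, and the marks of visible vehicles are observed exactly. The contributions are as follows.

- For general vehicle-borne supply with independent marks, we find the stability region and a decentralized BP control that approaches it (Theorems 1 and 3).
- For four-legged intersections with independent left-turn conflicts, we prove that prediction depth $k$ loses $\Theta(k^{-2/3})$ of capacity at curved frontier points (Theorem 2).
- At the same points, we prove that the optimal mean queue is $\Theta(\epsilon^{-3/2})$ when only queued vehicles are visible (Theorem 4). This is the main result. The lower bound covers centralized controllers that know every parameter.
- For an isolated pair of movements, we prove that sufficient upstream preview restores the order $1/\epsilon$ up to a logarithm (Theorem 5).

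Section 2 reviews earlier work and Section 3 sets up the model. Sections 4, 5 and 6 treat the stability region, control and delay. Section 7 concludes, and Appendix B holds the longer proofs.

## 2. Related Literature

### 2.1 Stability region and delay

When service states are exogenous and independent over time, the current state is all that a throughput-optimal controller needs (Neely, 2010). The mean queue then has order $1/\epsilon$, as for a single server (Kingman, 1962; Eryilmaz and Srikant, 2012). The drift argument of Lin and Li gives this order too. Future information is known to help in admission control (Spencer et al., 2014). In online batching, the gap to the offline optimum closes exponentially fast in the lookahead (Christou et al., 2026). Here the gap is polynomial, and the queue itself supplies the lookahead.

### 2.2 Uncertainty in SFR

Job-borne conflicts appear in head-of-line blocking (Karol et al., 1987) and in random gap acceptance (Weiss and Maradudin, 1962). Clearing two queues is an alignment problem like the longest common subsequence (Chvátal and Sankoff, 1975). Our Lemma 1 follows the method of Alexander (1997).

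With independent conflicts, the alignment problem is the Bernoulli matching model. Its limit shape is due to Seppäläinen (1997). Its stationary version was studied by Basdevant et al. (2016) and by Ciech and Georgiou (2019), who proved cube-root fluctuations. We derive the uniform estimates that we need by the method of Emrah et al. (2021), which rests on an identity of Rains. We claim no novelty for the shape or the fluctuation exponent.

The closest result to our lower bound is by Dey et al. (2018). In the Poisson model, confining a path to a fixed strip of width $w$ costs $1/w$ per unit length, up to logarithms. Our paths are unconfined and are limited only in what they know. We are not aware of an earlier sharp bound for this problem, or of its consequence for queues.

### 2.3 BP in traffic control

BP comes from Tassiulas and Ephremides (1992). It was adapted to signals by Wongpiromsarn et al. (2012) and Varaiya (2013), and Al Asif et al. (2026) review later work. The standard stability proofs take the saturation flow to be constant or exogenous. Our control combines BP with shadow queues (Bui et al., 2011) and with batch planning under safety stocks (Maglaras, 2000).

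## 3. Problem description

### 3.1 Notation

The network has finitely many nodes $n$. Node $n$ has movement set $\mathcal M_n$, and $\mathcal M$ is the union of these sets. Each movement is a first-in-first-out queue, initially empty. Vehicle $(m,i)$ is the $i$th to join movement $m$.

We write $|\cdot|$ for the $\ell^1$ norm. The letters $c,C$ denote positive constants that may change between lines. They depend only on the network, the arrival bound and, when one is fixed, the frontier point.

### 3.2 Demand and queueing dynamics

Exogenous arrival vectors $a(t)$ are i.i.d. with mean $a$ and a fixed bound. A vehicle leaving $m$ independently joins $m'$ with probability $R_{m'm}$, and otherwise exits. The matrix $R$ has spectral radius below one. The demand is $\lambda=(I-R)^{-1}a$, and $\Lambda$ is the cone of possible demands.

Every vehicle carries a *mark*. So does every pair of vehicles from different movements of one node. Marks are independent of each other, of arrivals and of routes, and their laws depend only on the movements involved. In particular, they are drawn afresh at each node.

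A set of vehicles at a node is *clearable* if it can cross in one interval. A fixed rule decides this from the movements, relative order and marks of the vehicles and pairs in the set. We assume that:

- single vehicles are clearable;
- subsets of clearable sets are clearable;
- clearable sets have at most $\bar s$ vehicles.

In each interval, each node discharges a clearable set made of front segments of its queues. This covers ordinary phase conflicts, heavy vehicles with longer headways, and conflicts between individual drivers.

Let $A_m(t)$ and $D_m(t)$ count entries and departures before time $t$. The queue vector is $x(t)=A(t)-D(t)$.

**Definition 1 (Stability).** The network is *rate stable* if $x(t)/t\to0$ almost surely. Its *mean queue* is
$$Q=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E|x(s)|.$$

Rate stability gives $D(t)/t\to\lambda$ by the law of large numbers. Also, $Q<\infty$ implies rate stability: the series $\sum_t|x(t)|/t^2$ then converges almost surely, and $x$ has bounded increments.

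### 3.3 Knowledge levels

A policy may use the past arrivals, routes and decisions of the whole network, independent randomness, and the marks among *visible* vehicles. It discharges only visible vehicles.

- With *depth* $k$, vehicle $(m,i)$ is visible if $i\le\min\{A_m(t),D_m(t)+k\}$.
- With *preview* $h$, it is visible if $i\le A_m(t)+h$.

Thus preview zero means full knowledge of all queued vehicles.

**Definition 2 (Stability region).** $\mathcal D_k$ is the closure of the set of demands in $\Lambda$ at which some depth-$k$ policy is rate stable. $\mathcal D_\infty$ is defined in the same way for preview zero.

Our results do not depend on which bounded arrival law is assigned to each demand.

## 4. Changes in stability region

### 4.1 Clearing time

Let $T_n(v)$ be the least number of intervals needed to discharge the first $v_m$ vehicles of each $m\in\mathcal M_n$, when all are present and visible. Put
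$$\tau_n(v)=\lim_{N\to\infty}\mathbb E\,T_n(\lfloor Nv\rfloor)/N .$$

**Lemma 1.** *The limit exists. It is convex, homogeneous, nondecreasing and 1-Lipschitz, with $|v|/\bar s\le\tau_n(v)\le|v|$. For integer $v$ with $|v|\ge2$,*
$$0\le\mathbb ET_n(v)-\tau_n(v)\le C\sqrt{|v|\log|v|},\qquad \mathbb P\big(|T_n(v)-\mathbb ET_n(v)|\ge u\big)\le2e^{-u^2/(2|v|)}.$$

The proof is in B.1. With $\lambda_n$ the restriction of $\lambda$ to $\mathcal M_n$, define the *reserve* by
$$\epsilon=1-\max_n\tau_n(\lambda_n).$$

### 4.2 $\mathcal D_\infty$: stability region with full knowledge of the queues

**Theorem 1.** *For every network of Section 3,*
$$\mathcal D_\infty=\{\lambda\in\Lambda:\ \tau_n(\lambda_n)\le1\text{ for all }n\}.$$
*No amount of preview enlarges this region. At reserve $\epsilon>0$, a decentralized policy has both depth and mean queue at most $C\epsilon^{-2}\log(2/\epsilon)$.*

**Proof.** Lemma 1 and Borel–Cantelli give $T_n(v)=\tau_n(v)+o(|v|)$ almost surely as $|v|\to\infty$. The vehicles that leave node $n$ before time $t$ have clearing time at most $t$. Rate stability therefore forces $\tau_n(\lambda_n)\le1$, whatever the policy knows. The converse and the bounds follow from Theorem 3 below, since Lemma 1 gives $\delta(F)\le C\sqrt{F\log(2F)}$. ∎

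**Example 1.** Two opposing shared lanes meet at an isolated node. Each vehicle goes straight or left with equal probability. The two heads can cross together exactly when they make the same maneuver. Then $\tau(1,1)$ is $2$ minus the binary Chvátal–Sankoff constant.

### 4.3 Four-legged intersections

A *pair* consists of a left-turn movement and the opposing through movement. A four-legged intersection has pairs 1 and 2 on one road, and pairs 3 and 4 on the other. Unconflicted right turns can be represented as separate nodes with one used movement.

Fix $p\in(0,1)$. Within a pair, left-turner $i$ and through vehicle $j$ have a Bernoulli$(p)$ mark $\omega_{ij}$. They are *compatible* if $\omega_{ij}=1$, meaning that this driver accepts the gap offered by that vehicle. A set is clearable if it uses only one road, has at most one vehicle per movement, and contains two vehicles of the same pair only when they are compatible. A *four-legged network* consists of such nodes, with arbitrary topology. Define
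$$\kappa(u,v)=\begin{cases}\dfrac{u+v-2\sqrt{puv}}{1-p},&pv\le u\le v/p,\\[2mm]\max(u,v),&\text{otherwise.}\end{cases}$$

**Proposition 1.** *Let $v^1,\dots,v^4$ be the restrictions of $v$ to the four pairs. Then*
$$\tau_n(v)=\max\{\kappa(v^1),\kappa(v^2)\}+\max\{\kappa(v^3),\kappa(v^4)\},\tag{1}$$
*and $\mathbb E|T_n(v)-\tau_n(v)|\le C|v|^{1/3}$ for every integer $v\ge0$.*

The proof is in B.4.

**Example 2.** Take one pair with equal demands. At depth one, each new pair of heads is chosen before its mark is seen. Hence at most a fraction $p$ of the discharges are joint, and each movement carries at most $(1+p)/2$. Full knowledge gives $(1+\sqrt p)/2$. For $p=0.1$ these values are $0.55$ and $0.658$. Deep prediction adds about 20% to what perfect imminent prediction can deliver.

### 4.4 $\mathcal D_k$: stability region with partial knowledge of the queues

**Definition 3 (Curved point).** A demand $\lambda^*$ with reserve zero is *curved* if, at some node with $\tau_n(\lambda_n^*)=1$, one of the maxima in (1) is attained by a pair whose left and through rates satisfy $p\lambda_2^*<\lambda_1^*<\lambda_2^*/p$.

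For $p=0.1$, this asks that left turns in a critical pair be between one tenth of and ten times the opposing flow. The following bound is the core of the paper.

**Proposition 2.** *In a four-legged network, consider a pair whose rates $(\lambda_1,\lambda_2)$ lie in a fixed compact subset of $\{p\lambda_2<\lambda_1<\lambda_2/p\}$. Let $\kappa'$ be the maximum in (1), evaluated at the demand, for the other road of its node. Put $\epsilon'=1-\kappa(\lambda_1,\lambda_2)-\kappa'$. There is $c>0$, depending only on $p$ and the compact set, such that:*

*(a) a rate-stable policy of depth $k$ requires $\epsilon'\ge ck^{-2/3}$;*

*(b) a policy with preview $h$ and mean queue $Q<\infty$ requires $\epsilon'\ge c(Q+h+1)^{-2/3}$.*

The proof is in B.5. It views a schedule as a lattice path. An efficient path must be straight to within $k^{2/3}$ over most stretches of $k$ vehicles. Under depth $k$, its position can therefore be foreseen to that accuracy without any later mark. With a fixed positive probability, the later marks favor a different position by order $k^{1/3}$. This loss recurs every $O(k)$ vehicles.

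**Theorem 2.** *In every four-legged network,*
$$(1-Ck^{-2/3})^+\,\mathcal D_\infty\subseteq\mathcal D_k .$$
*If $\lambda^*$ is curved and $(1-\epsilon)\lambda^*\in\mathcal D_k$, then $\epsilon\ge ck^{-2/3}$.*

**Proof.** Proposition 1 gives $\delta(F)\le CF^{1/3}$ in Theorem 3. Taking $F=\lfloor k/\bar s\rfloor$ proves the inclusion, with small $k$ absorbed in $C$. For the second claim we may assume $0\le\epsilon\le1/2$. Apply Proposition 2(a) to stabilizable demands converging to $(1-\epsilon)\lambda^*$. For the pair in Definition 3, $\epsilon'$ converges to $\epsilon$. ∎

## 5. Network control and stability

### 5.1 BP control with predicted batches

The control uses pressure to *book* vehicles, and uses prediction to order their crossings. Fix an integer $F\ge1$. Let $B_m(t)$ be the real-valued cumulative booking, with $B(0)=0$. Set
$$z=B-D,\qquad y=x-(I-R)z-\bar y\mathbf 1,\qquad w=(I-R)^{\mathsf T}y^+,$$
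where $\bar y=|\mathcal M|(2\bar sF+1)+\bar s$. The vector $y$ is the expected queue once all booked vehicles have moved, less a safety stock. The vector $w$ is its usual BP weight.

Each node works in rounds and does two things in parallel.

1. In each of the first $F$ intervals of a round, it increases its bookings by
$$\mu_n(t)\in\arg\max\{w_n(t)\cdot\mu:\ \mu\ge0,\ \tau_n(\mu)\le1\},$$
choosing $\mu_m=0$ wherever $w_m\le0$. The vehicles between the initial and final values of $\lfloor B\rfloor$ form the round's *batch*.
2. It discharges the previous round's batch by a fastest schedule.

The round ends when both tasks are complete. The policy needs no demand rates and communicates only between adjacent nodes. At a four-legged intersection, $\tau_n$ is explicit and dynamic programming finds a fastest schedule in $O(F^2)$ operations.

### 5.2 Stability

Let
$$\delta(F)=1+\max_n\ \max_{|v|\le\bar sF+|\mathcal M|}\mathbb E\big(T_n(v)-\tau_n(v)\big)^+ .$$

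**Theorem 3.** *For every network of Section 3, this policy is feasible and has depth $\bar sF$. If $\epsilon\ge C\delta(F)/F$, its mean queue is at most $CF$.*

The proof is in B.2. Updating the pressure in every interval matters here, since the usual drift bound over whole frames gives only $O(F/\epsilon)$.

## 6. Impacts on average delay

By Little's law, mean delay has the same order as the mean queue. Let $Q_h^*(\epsilon)$ be the infimum of $Q$ over all policies with preview $h$, at demand $(1-\epsilon)\lambda^*$.

**Theorem 4 (The 3/2 law).** *Let $\lambda^*$ be a curved point of a four-legged network. For all small $\epsilon>0$ and all $0\le h\le c\epsilon^{-3/2}$,*
$$c\,\epsilon^{-3/2}\le Q_h^*(\epsilon)\le C\,\epsilon^{-3/2}.$$
*The control of Section 5 attains the upper bound without preview.*

**Proof.** Since $\delta(F)\le CF^{1/3}$, Theorem 3 applies with $F=\lceil C\epsilon^{-3/2}\rceil$. Conversely, Proposition 2(b) with $\epsilon'=\epsilon$ gives $Q+h+1\ge c\epsilon^{-3/2}$ for every policy. Reducing $c$ finishes the proof. ∎

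The next result shows, for a single pair, that the excess queue is the cost of information.

**Theorem 5.** *Consider an isolated pair and a curved point $\lambda^*$. For all small $\epsilon>0$ and all $h\ge C\epsilon^{-3/2}$,*
$$Q_h^*(\epsilon)\le C\epsilon^{-1}\log(1/\epsilon).$$

The proof is in B.6. For such a pair, preview has a threshold at order $\epsilon^{-3/2}$. A small multiple of this amount leaves the order of delay unchanged. A large multiple lowers the exponent from $3/2$ to at most $1$.

## 7. Conclusion and outlook

When supply travels with the vehicles, the stability region is determined by asymptotic clearing times, and imminent prediction need not reach it. With independent left-turn conflicts at a curved bottleneck, the capacity loss at depth $k$ has order $k^{-2/3}$. Without upstream preview, the optimal queue has order $\epsilon^{-3/2}$.

The sharp exponents use the independence of pair marks. For other mark structures, including Example 1, we have proved only the bounds of Theorems 1 and 3. It remains open whether the same exponents hold there, and whether the logarithm in Theorem 5 is needed. Noisy observations, finite storage and switching loss are outside the model.

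## Appendix A. Table of notations

| Symbol | Meaning |
|---|---|
| $A,D,x,Q$ | cumulative entries, cumulative departures, queue, mean queue |
| $T_n,\tau_n,\kappa$ | clearing time, its limit, the limit for one pair |
| $\epsilon,k,h$ | reserve, depth, preview |
| $F,B,y,w$ | booking period, bookings, shadow queue, weight |
| $L,\Psi$ | maximal number of joint crossings, its limit |
| $\alpha,\beta,\rho$ | dual prices, the corresponding ratio of left to through flow |
| $S,V$ | surplus, stationary potential |

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Drop the index $n$, and put $d=|\mathcal M_n|$ and $t(v)=\mathbb ET(v)$. Concatenating schedules shows that $t$ is subadditive. Deleting vehicles shows that it is nondecreasing. Also $|v|/\bar s\le t(v)\le|v|$. Fekete's lemma gives the limit, its listed properties, and $\tau\le t$.

Assign each pair mark to one of its two vehicles. Changing all marks assigned to one vehicle changes $T$ by at most 2. Indeed, the set containing it can be split into three: the vehicle itself, those behind it in its lane, and the rest. The inequality of McDiarmid (1989) gives the tail bound, and shows that $T(v)$ is sub-Gaussian with variance proxy $|v|$.

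Let $F\ge2\bar s$. Cut a fastest schedule for $Nv$ into $J=\lceil2N|v|/F\rceil+1$ consecutive, possibly empty pieces of at most $F$ vehicles. There are at most $(F+1)^{dJ}$ possible sequences $(u_l)$ of piece sizes. For each fixed sequence, the sum of the pieces' clearing times is sub-Gaussian with proxy $N|v|$. Hence
$$t(Nv)\ge\min_{(u_l)}\sum_l t(u_l)-\sqrt{2N|v|\,dJ\log(F+1)}.$$
Divide by $N$ and let $N\to\infty$. The linear program
$$\min\Big\{\sum_{|u|\le F}c_ut(u):\ \sum_{|u|\le F}c_uu=v,\ c_u\ge0\Big\}$$
then has value at most $\tau(v)+C|v|\sqrt{(\log F)/F}$. It has an optimal solution with at most $d$ nonzero entries.

For large $|v|$, take $F=\lfloor|v|/(2d)\rfloor$ and $v'=v-\sum\lfloor c_u\rfloor u$. Then $|v'|\le|v|/2$ and $\tau(v')\le\sum(c_u-\lfloor c_u\rfloor)t(u)$. Subadditivity gives
$$t(v)-\tau(v)\le t(v')-\tau(v')+C\sqrt{|v|\log|v|}.$$
Iterating proves the lemma. ∎

### B.2 Proof of Theorem 3

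*Step 1: feasibility.* Since $|\mu_n|\le\bar s$, every batch $v$ satisfies
$$v_m\le\bar sF,\qquad |v|\le\bar sF+|\mathcal M|,\qquad\tau_n(v)\le F+|\mathcal M|.$$
Also $0\le z_m\le2\bar sF+1$. If $\mu_m>0$, then $w_m>0$, so $y_m>0$. In that case
$$A_m-B_m=x_m-z_m>\bar y-(Rz)_m\ge\bar s .$$
Thus only vehicles already present are booked, and depth $\bar sF$ suffices. With $Y=|y^+|$, we also have $|x|\le Y+CF$.

*Step 2: drift.* Call an interval an *overrun* of node $n$ if it comes after the first $F$ intervals of a round. Put $\mu_n=0$ in overruns. The increment of $y$ is $a(t)-(I-R)\mu(t)$ plus centered routing noise. It is bounded independently of $F$. Given the past and all marks, the drift of $\frac12\sum_m(y_m^+)^2$ is therefore at most $C+w\cdot(\lambda-\mu)$.

Let $\pi_n\ge0$ be the maximum in the booking rule. Then $w_n\cdot\lambda_n\le(1-\epsilon)\pi_n$. Unit vectors are feasible and $y^+\le(I-R^{\mathsf T})^{-1}w^+$, so $cY\le\sum_n\pi_n\le CY$. The drift is thus at most
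$$C-c\epsilon Y(t)+CY(t)\sum_n\mathbf 1\{t\text{ is an overrun of }n\}.\tag{2}$$

*Step 3: overruns.* Consider a round of node $n$, other than the first, starting at time $\sigma$. No earlier decision has used the marks of the batch that it discharges. Given the history without these marks, its expected number of overruns is at most $C\delta(F)$.

The round lasts at most $CF$ intervals, so throughout it
$$Y(t)\le\frac1F\sum_{\sigma-F\le s<\sigma}Y(s)+CF.$$
The windows $[\sigma-F,\sigma)$ of one node are disjoint. Hence the last term of (2), summed over $t<t_0$, has expectation at most
$$\frac{C\delta(F)}F\sum_{t<t_0}\mathbb EY(t)+C\delta(F)t_0 .$$
If $\epsilon\ge C\delta(F)/F$ with $C$ large, the negative term of (2) absorbs the first part. Telescoping bounds the time average of $\mathbb EY$ by $C\delta(F)/\epsilon\le CF$. ∎

### B.3 A stationary potential

Fix one pair and extend its marks to an i.i.d. field on $\mathbb Z^2$. *Row* $j$ contains the points $(i,j)$ and the marks $\omega_{ij}$. A *path* takes steps $(1,0)$, $(0,1)$ and $(1,1)$, where a diagonal step into $(i,j)$ requires $\omega_{ij}=1$. Schedules of the pair are exactly such paths.

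Let $L(x,y)$ be the largest number of diagonal steps on a path from $x$ to $y$. Clearing $(i,N)$ vehicles takes $i+N-L(0,(i,N))$ intervals.

For $\alpha\in[0,1]$ and $q=1-p$, put
$$\beta=\frac{p(1-\alpha)}{p+q\alpha},\qquad\rho=-\beta'(\alpha)=\frac p{(p+q\alpha)^2},\qquad\Psi(i,N)=\min_{0\le\alpha\le1}(\alpha i+\beta N).$$
Direct calculation gives $\kappa(i,N)=i+N-\Psi(i,N)$ for $i\ge0$, and $\Psi(i,N)=i$ for $i<0$. Since $\beta''\ge2pq$, for every $\alpha$,
$$0\le\alpha i+\beta N-\Psi(i,N)\le C(i-\rho N)^2/N.\tag{3}$$
Define the *surplus* $S(x,y)=L(x,y)-(\alpha,\beta)\cdot(y-x)$.

**Lemma 2.** *For $\alpha\in(0,1)$, the marks can be coupled with a random function $V$ on $\mathbb Z^2$, defined up to an additive constant, such that the following hold. Here $\eta=N^{-1/3}$, and constants depend only on $p$.*

*(i) $S(x,y)\le V(x)-V(y)$ whenever $x\le y$.*

*(ii) Along each row and each column, $V$ is a random walk with centered Bernoulli steps. On row $j$, the steps have variance $\alpha(1-\alpha)$ and are independent of the marks in rows $\le j$.*

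*(iii) If $i\ge0$ and $|i-\rho N|\le1$, then $\mathbb E\exp\{2\eta[V(0)-V(i,N)]\}\le C$.*

*(iv) There is a path from $0$, called tight, that attains $L$ and gives equality in (i) between any two of its points. Let it enter row $j$ at $(Z_j,j)$. If $\eta\le\alpha\le1-\eta$ and $j\le N$, then*
$$\mathbb P(|Z_j-\rho j|\ge z)\le Ce^{-c\eta^2z}.$$

**Proof.** *Step 1: construction.* On a rectangle, set $G=0$ at the top right corner. Let its leftward increments on the top side be Bernoulli$(\alpha)$, and its downward increments on the right side be Bernoulli$(\beta)$, all independent. Fill in the rectangle by
$$G(i-1,j-1)=\max\{G(i-1,j),\ G(i,j-1),\ G(i,j)+\omega_{ij}\}.$$
Across one cell, the two increments transform as
$$(0,0)\mapsto(\omega,\omega),\quad(1,1)\mapsto(0,0),\quad(1,0)\mapsto(1,0),\quad(0,1)\mapsto(0,1).$$
This preserves their product law, because $\alpha\beta=p(1-\alpha)(1-\beta)$.

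By induction, the increments along any down-right staircase are independent and have these laws. They are also independent of the marks below the staircase. The laws on different rectangles are therefore consistent and extend to $\mathbb Z^2$. The function $V(i,j)=G(i,j)+\alpha i+\beta j$ satisfies (i) and (ii).

For the tight path, always take a step that attains the maximum, preferring the diagonal. An available diagonal always attains it, so the path reaches every row almost surely.

*Step 2: a generating function.* On $[0,i]\times[0,j]$, give the top and right increments arbitrary log-odds $u$ and $v$, coupled monotonically. Let $G_{u,v}$ be the value at the origin. Splitting paths by the side that they reach gives
$$G_{u,v}=\max\{G_u^{\rm top},G_v^{\rm right}\},$$
and each term is nondecreasing in its parameter. Stationarity means $u+v=\log p$. Put $\varphi(s)=\log(1+e^s)$ and $g(s)=i\varphi'(s)+j\varphi'(\log p-s)$. Then
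$$\mathbb Ee^{\theta G_{u,v}}=\exp\int_u^{u+\theta}g(s)\,ds\qquad\text{for }\theta=\log p-u-v.\tag{4}$$
To see this, write $G_{u,v}$ as the sum of the top and left increments. Tilting by the top sum contributes $e^{i[\varphi(u+\theta)-\varphi(u)]}$ and makes the boundary stationary. The left increments are then i.i.d. and contribute $e^{j[\varphi(v+\theta)-\varphi(v)]}$. The product is (4). Note also that
$$g'(s)=\varphi''(s)\,[\,i-\rho(\varphi'(s))j\,],\qquad|g''|\le i+j .$$

*Step 3: part (iii).* From now on, let $u,v$ be the log-odds of $\alpha,\beta$. For $\theta>0$, we have $G_{u,v}\le\max\{G_{u,v-\theta},G_{u-\theta,v}\}$. Take $j=N$. Then (4) and Taylor's formula give
$$\mathbb Ee^{\theta[G_{u,v}-g(u)]}\le2e^{\theta^2+C\theta^3N}.$$
Since $G_{u,v}-g(u)=V(0)-V(i,N)$, the choice $\theta=2\eta$ proves (iii).

*Step 4: part (iv).* If $Z_j\le i$, then $G_u^{\rm top}\ge G_v^{\rm right}$, so $G_{u+\theta,v}=G_{u+\theta,v-2\theta}$. Cauchy–Schwarz and (4) give
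$$\mathbb P(Z_j\le i)^2\le\mathbb Ee^{-\theta G_{u+\theta,v}}\,\mathbb Ee^{\theta G_{u+\theta,v-2\theta}}\le\exp\Big(\theta^2\max_{[u,u+2\theta]}g'\Big).$$
Exchanging the two sides gives $\mathbb P(Z_j\ge i)^2\le\exp(-\theta^2\min_{[u-2\theta,u]}g')$.

Put $\sigma^2=\alpha(1-\alpha)$ and $\theta=\eta/\sigma\le1$. For $|s-u|\le2\theta$, we have $e^{-2}\sigma^2\le\varphi''(s)\le e^2\sigma^2$ and $|\varphi'(s)-\alpha|\le C\eta$. Suppose $|i-\rho j|\ge z\ge CN^{2/3}$ with $C$ large. On this range, $g'$ then has the sign of $i-\rho j$ and size at least $c\sigma^2z$. This proves (iv), since smaller $z$ are absorbed in the constant. ∎

### B.4 Proof of Proposition 1

Each interval serves one road, and the two pairs of that road work in parallel. So $T_n$ is given by (1) with each $\kappa$ replaced by the pair's clearing time. It suffices to prove
$$\mathbb E|L(0,(i,N))-\Psi(i,N)|\le CN^{1/3}.\tag{5}$$

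If $p<i/N<1/p$, choose $\alpha$ with $\rho=i/N$. Lemma 2(i) and (iii) give $\mathbb E(L-\Psi)^+\le CN^{1/3}$. For other $i$, we have $L\le\min(i,N)=\Psi$.

It remains to bound $f(N)=\sup_{i\ge0}[\Psi(i,N)-\mathbb EL(0,(i,N))]\ge0$. The bracket is 1-Lipschitz in $i$, nondecreasing for $i\le pN$, and nonincreasing for $i\ge N/p$. At an additive cost of 1, we may assume $p\le i/N\le1/p$.

For large $N$, put $N_1=\lceil N/2\rceil$, $N_2=N-N_1$ and $\eta=N_1^{-1/3}$. Choose $\alpha\in[\eta,1-\eta]$ with $|i-\rho N|\le CN^{2/3}$. Let $Z=Z_{N_1}$ and $r=\lfloor\rho N_1\rfloor$.

A centered Bernoulli walk $W$ has $\mathbb E\sup_{s\ge0}(W_s-\eta s)\le1/(8\eta)$, because $e^{8\eta(W_s-\eta s)}$ is a supermartingale. Lemma 2 therefore gives
$$\mathbb ES(0,(Z,N_1))=\mathbb E[V(r,N_1)-V(Z,N_1)]\ge-\eta\,\mathbb E|Z-r|-C/\eta\ge-CN^{1/3}.$$
Also $\mathbb E(i-Z-\rho N_2)^2\le CN^{4/3}$. With (3), this yields
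$$\mathbb E\big[L(0,(Z,N_1))+\Psi(i-Z,N_2)\big]\ge\Psi(i,N)-CN^{1/3}.\tag{6}$$

Inequality (6) involves only $Z$ and the marks in rows $\le N_1$. We may thus take the higher rows to be independent of both. If $Z\le i$, continue optimally to $(i,N)$. If $Z>i$, use $L(0,(i,N))\ge L(0,(Z,N_1))-(Z-i)$. In both cases, the conditional mean of $L(0,(i,N))$ is at least the bracket in (6) minus $f(N_2)$.

Hence $f(N)\le f(\lfloor N/2\rfloor)+CN^{1/3}$, and iteration gives (5). ∎

### B.5 Proof of Proposition 2

In this subsection, $\alpha$ ranges over a compact subset of $(0,1)$. Constants depend only on that set and on $p$. The first lemma shows that efficient paths are straight, whatever they know.

**Lemma 3.** *Let $N$ be large, $\eta=N^{-1/3}$ and $b=\lceil N^{2/3}\rceil$.*

*(a) We have $\mathbb Ee^{\eta U}\le C$, where*
$$U=\max_{|x|\le b,\ y\ge x}\big\{S((x,0),(y,N))+2\eta|y-x-\rho N|\big\}.$$

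*(b) For integers $x_0\le x_1\le\cdots$ and $j_0$, put $\Delta_l=x_l-x_{l-1}-\rho N$. Let $S_l$ be the surplus from $(x_{l-1},j_0+(l-1)N)$ to $(x_l,j_0+lN)$. Almost surely, for every $(x_0,j_0)$,*
$$\limsup_{J\to\infty}\frac1J\max_{x_1,\dots,x_J}\sum_{l=1}^J(S_l+\eta|\Delta_l|)\le CN^{1/3}.$$

**Proof.** (a) Treat the two signs of $y-x-\rho N$ separately. Use primes for objects with parameter $\alpha'=\alpha\mp2\eta$. Taylor's formula gives
$$S\pm2\eta(y-x-\rho N)\le S'+C\eta^2N.$$
A maximizer $(x,y)$ of $S'$ is determined by the marks in rows $\le N$. It is therefore independent of the steps of $V'$ on row $N$. By Lemma 2(i) and (ii), $\max S'$ is at most the conditional expectation, given those marks, of
$$\big[V'(0)-V'(\lfloor\rho'N\rfloor,N)\big]+\max_{|x|\le b}\big[V'(x,0)-V'(0)\big].$$
Each term has a bounded exponential moment at parameter $2\eta$. For the first this is Lemma 2(iii), and for the second it follows from the maximal Hoeffding inequality. Jensen's inequality and Cauchy–Schwarz prove (a).

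(b) Put $i_l=\lfloor(x_l-x_0-l\rho N)/b\rfloor$. Then $\eta^2|\Delta_l|\ge|i_l-i_{l-1}|-1$. Hence
$$\eta(S_l+\eta|\Delta_l|)\le\eta U_{l,i_{l-1}}+1-|i_l-i_{l-1}|,$$
where $U_{l,i}$ is the translate of $U$ based at $(x_0+\lceil(l-1)\rho N\rceil+ib,\ j_0+(l-1)N)$.

For a fixed sequence $(i_l)$, these translates use disjoint rows and are independent. Summing over all sequences gives
$$\mathbb E\exp\Big\{\eta\max\sum_{l\le J}(S_l+\eta|\Delta_l|)\Big\}\le\Big(C\sum_{i\in\mathbb Z}e^{1-|i|}\Big)^J.$$
Markov's inequality and Borel–Cantelli finish the proof. ∎

Let $\mathcal H_j$ be generated by the marks in rows $\le j$ together with a fixed collection of variables independent of the pair's marks. We construct $V$ so that it and the marks are jointly independent of that collection.

**Lemma 4 (Cost of limited sight).** *There are $\gamma,c>0$ such that the following holds for all $k\ge1$. Let a random path from $0$ enter row $j$ at $(X_j,j)$, after $\ell_j$ diagonal steps. Put $s_j=\ell_j-\alpha X_j-\beta j$. Suppose that, for a constant $\zeta\ge0$, almost surely*
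$$X_j/j\to\rho,\qquad\liminf_j s_j/j\ge-\zeta .$$
*Suppose also that there are $\mathcal H_{j+k}$-measurable integers $\hat X_j$ with*
$$\limsup_J\frac1J\sum_{j<J}\mathbb P(\hat X_j\ne X_j)\le\gamma .$$
*Then $\zeta\ge ck^{-2/3}$.*

**Proof.** Increasing $k$ weakens the hypothesis, so we may assume that $k$ is large. We may also assume $\zeta\le k^{-2/3}$.

*Step 1: most positions are foreseen.* Apply Lemma 3(b), with $N=k$, to the points $(X_j,j)$ in each residue class modulo $k$. The surplus between two such points is at least the increase of $s_j$. Hence, almost surely,
$$\limsup_J\frac1J\sum_{j<J}|X_{j+k}-X_j-\rho k|\le Ck^{2/3}+\zeta k^{4/3}\le Ck^{2/3}.$$
For $j\ge k$, put $\tilde X_j=\hat X_{j-k}+\lfloor\rho k\rfloor$. This variable is $\mathcal H_j$-measurable. Call row $j$ *foreseen* if $|X_j-\tilde X_j|\le Mk^{2/3}$, where $M\ge2$ is chosen below. Markov's inequality and the reverse Fatou lemma give
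$$\limsup_J\frac1J\sum_{k\le j<J}\mathbb P(j\text{ is not foreseen})\le\gamma+C/M.\tag{7}$$

*Step 2: foreseen positions incur regret.* Let $N=Kk$, with the integer $K$ chosen below. Define
$$\Gamma_j=V(X_j,j)-V(X_{j+N},j+N)-S\big((X_j,j),(X_{j+N},j+N)\big).$$
Lemma 2(i) gives $\Gamma_j\ge0$.

Put $y_\pm=\tilde X_j+\lfloor\rho N\rfloor\pm\lceil N^{2/3}\rceil$, and let $y'$ be the one farther from $\tilde X_{j+N}$. Consider four events.

- $E_1$: $S((x,j),(y,j+N))\le C_0N^{1/3}$ for all $|x-\tilde X_j|\le N^{2/3}$ and $y\ge x$.
- $E_2$: $S((\tilde X_j,j),(y_\pm,j+N))\ge-C_0N^{1/3}$ for both signs.
- $E_3$: $V(y',j+N)-V(\tilde X_{j+N},j+N)\ge(2C_0+3)N^{1/3}$.
- $E_4$: $|V(x,r)-V(\tilde X_r,r)|\le N^{1/3}$ for $r\in\{j,j+N\}$ and $|x-\tilde X_r|\le Mk^{2/3}$.

The marks above row $j$ are independent of $\tilde X_j$. By Lemma 3(a), (3) and (5), we can fix $C_0$ so that $\mathbb P(E_1\cap E_2)\ge1/2$.

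The event $E_1\cap E_2$ and the points $y'$ and $\tilde X_{j+N}$ are $\mathcal H_{j+N}$-measurable. The two points are at least $N^{2/3}$ apart, and the steps of $V$ on row $j+N$ are independent of $\mathcal H_{j+N}$. The Berry–Esseen theorem therefore gives
$$\mathbb P(E_1\cap E_2\cap E_3)\ge c_0>0$$
for all large $k$. Neither $c_0$ nor the required size of $k$ depends on $M$, $K$ or $\gamma$.

For each $r$, the steps on row $r$ are independent of $\tilde X_r$. Kolmogorov's inequality gives $\mathbb P(E_4^c)\le MK^{-2/3}$.

Now choose $\gamma$ and $M$ so that the right side of (7) is at most $c_0/8$. Then choose $K$ with $MK^{-2/3}\le c_0/4$. This also ensures $Mk^{2/3}\le N^{2/3}$.

Suppose that all four events occur and that rows $j$ and $j+N$ are foreseen. Then
$$\begin{aligned}V(X_j,j)&\ge S\big((\tilde X_j,j),(y',j+N)\big)+V(y',j+N)-N^{1/3}\\&\ge V(X_{j+N},j+N)+(C_0+1)N^{1/3}.\end{aligned}$$
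Together with $E_1$, this gives $\Gamma_j\ge N^{1/3}$. Consequently
$$\liminf_J\frac1J\sum_{j<J}\mathbb P(\Gamma_j\ge N^{1/3})\ge c_0/2.\tag{8}$$

*Step 3: regret cannot be recovered.* Put $\Xi_j=V(0)-V(X_j,j)-s_j\ge0$. Then $\Gamma_j\le\Xi_{j+N}-\Xi_j$. Lemma 2(ii), Hoeffding's inequality and Borel–Cantelli give $V(x)-V(0)=o(|x|)$ almost surely. Thus $\limsup\Xi_j/j\le\zeta$. Telescoping yields
$$\limsup_J\frac1J\sum_{j<J}\Gamma_j\le N\zeta\quad\text{almost surely}.$$
Since every $\Gamma_j$ is nonnegative, the rows with $\Gamma_j\ge N^{1/3}$ have upper density at most $N^{2/3}\zeta$. The reverse Fatou lemma and (8) give $\zeta\ge(c_0/2)(Kk)^{-2/3}$. ∎

**Completion of the proof of Proposition 2.** In both parts the policy is rate stable, so $\epsilon'\ge0$. The departure counts $(D_1,D_2)$ of the pair trace a path. Choose $\alpha$ with $\rho=\lambda_1/\lambda_2$. Let $t_j$ be the first time at which $D_2=j$, so that $X_j=D_1(t_j)$. Then $t_j/j\to1/\lambda_2$ and $X_j/j\to\rho$.

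Before $t_j$, the pair discharges in $X_j+j-\ell_j$ intervals. As in Theorem 1, the other road needs at least $(\kappa'-o(1))t_j$ different intervals. Hence
$$X_j+j-\ell_j\le\big(\kappa(\lambda_1,\lambda_2)+\epsilon'+o(1)\big)\,j/\lambda_2 .$$
Since $\kappa(\lambda_1,\lambda_2)/\lambda_2=\rho+1-\alpha\rho-\beta$, the first hypothesis of Lemma 4 holds with $\zeta=\epsilon'/\lambda_2$.

Include in every $\mathcal H_j$ all arrivals, routes, controller randomness, marks of other pairs, and an independent copy of this pair's marks. Rerun the whole network with the rows above $j+k$ replaced by that copy. Let $\hat X_j$ be the resulting value of $X_j$, or zero if it is undefined. This variable is $\mathcal H_{j+k}$-measurable. It equals $X_j$ unless a through vehicle with index above $j+k$ is visible by time $t_j$.

At depth $k$ this never happens, so Lemma 4 proves (a).

For (b), let $k'=1+\lceil2Q/(\gamma\lambda_2)\rceil$ and $k=h+k'$. A disagreement requires $x_2(t_j)>k'$. The times $t_j$ are distinct, and $t_J\le2J/\lambda_2$ with probability tending to one. Therefore
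$$\limsup_J\frac1J\sum_{j<J}\mathbb P(\hat X_j\ne X_j)\le\limsup_J\frac1{Jk'}\sum_{t\le2J/\lambda_2}\mathbb Ex_2(t)\le\frac{2Q}{\lambda_2k'}\le\gamma .$$
Lemma 4 proves (b). ∎

### B.6 Proof of Theorem 5

Put $F=\lceil K\epsilon^{-3/2}\rceil$, $W=F^{2/3}\log F$ and $\rho_*=\lambda_1^*/\lambda_2^*$. The constants below do not depend on $K$, provided that $\epsilon$ is small in terms of $K$. In particular, $\epsilon F\le W$.

Call a schedule $\chi(0)=0,\dots,\chi(T)=v$ *even* if $|\chi(s)-s\lambda|\le C_1W$ for all $s$. The *chosen* schedule of a batch is a fastest even schedule if one exists, and a fastest schedule otherwise.

*Step 1: even schedules are cheap.* Suppose $|v-F\lambda|\le W$. We claim that, for $C_1$ large, the chosen schedule is even with probability at least $1-F^{-4}$, and that its length $T$ satisfies
$$\mathbb E|T-\kappa(v)|\le CF^{1/3}.\tag{9}$$

Unroll the recursion of B.4. Stage $l$ starts with $N_l$ rows remaining, where $N_0=v_2$ and $N_{l+1}=\lfloor N_l/2\rfloor$. Let $\rho_l$ be the ratio of remaining columns to remaining rows. Follow a tight path with this parameter for $N_l-N_{l+1}$ rows, taking the higher rows to be independent as in B.4. Once $N_l\le F^{1/3}$, finish by a fastest schedule.

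A stage *fails* if one of its row entries deviates from slope $\rho_l$ by more than $C_2N_l^{2/3}\log F$. In that case, abandon the construction. By Lemma 2(iv), the total failure probability is at most $F^{-5}$ for large $C_2$.

Until a failure, $|\rho_l-\rho_0|\le CN_l^{-1/3}\log F=o(1)$. The parameters therefore stay in a compact range, and the path does not overshoot $v$. Also $|\rho_0-\rho_*|\le CW/F$. The deviations of the stages sum geometrically, so on success every point in row $j$ is within $CW$ of $(\rho_*j,j)$.

By Lemma 1 and a union bound, with probability at least $1-F^{-5}$, all clearing times between points of the box $[0,v]$ are within $C\sqrt{F\log F}$ of $\kappa$. Each of the $O(\log F)$ stages is fastest between its own points. Thus the path reaches any of its points in row $j$ at time $j/\lambda_2^*+O(W)$. It is therefore even.

Apply (6) conditionally at each stage and sum over the stages. Each stage's gain is at most $CF$, so discarding the exceptional events changes the sum by $o(1)$. Since $T\le CF$ always, we obtain $\mathbb ET\le\kappa(v)+CF^{1/3}$. Finally, $T$ is at least the optimal clearing time, so (5) gives (9).

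*Step 2: the policy.* Put $b_0=0$ and $b_{r+1}=A(rF)+\lfloor F\lambda\rfloor$. Batch $r$ consists of the vehicles between $b_r$ and $b_{r+1}$. With preview $F$, it is visible at time $rF$. Execute the chosen schedules in order, starting batch $r$ no earlier than $rF$. Take each step as soon as its vehicles have arrived.

For $r\ge1$, the size $v_r$ of batch $r$ is the arrival vector of the preceding $F$ intervals. The schedule lengths $T_r$, $r\ge1$, are thus i.i.d. By (3) and Hoeffding's inequality, $\mathbb E\kappa(v_r)\le(1-\epsilon)F+C$. Also $\operatorname{Var}\kappa(v_r)\le CF$. If $|v_r-F\lambda|\le W$ and the schedule is even, then $|T_r-F|$ and $|T_r-\kappa(v_r)|$ are at most $CW$. With (9), a large $K$ therefore gives
$$\mathbb E(T_r-F+1)\le-F^{1/3},\qquad\operatorname{Var}T_r\le CWF^{1/3}.\tag{10}$$

*Step 3: the queue.* Let $d_r\ge0$ be the least delay such that the arrivals allow batch $r$ to run without pause from time $rF+d_r$. Put
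$$u_r=\max_{i\le r}\Big\{d_i+\sum_{l=i}^{r-1}(T_l-F)\Big\}.$$
Running each batch from time $rF+u_r$ is feasible, and the policy is never behind this timetable.

Call batch $r$ *good* if its schedule is even and all arrival increments within $[(r-1)^+F,(r+2)F]$ differ from their means by at most $W$. A batch is bad with probability at most $2F^{-4}$, and a good batch has $d_r\le CW$.

In all cases, $d_r$ is at most the time needed for $F$ further arrivals in each movement. So $\mathbb Ed_r^4\le CF^4$, and Cauchy–Schwarz gives $\mathbb E[d_r^2;\ r\text{ bad}]\le C$. The variables $d_r\mathbf 1\{r\text{ bad}\}$, $r\ge1$, are identically distributed, and $\sum_{s\ge0}(d-s)^+\le d^2$ for integer $d\ge0$. Hence
$$\mathbb E\max_{i\le r}\{d_i-(r-i)\}\le CW.$$

Kingman's bound states that a random walk with negative drift has expected maximum at most its step variance divided by twice its absolute drift. By (10),
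$$\mathbb E\max_{i\le r}\sum_{l=i}^{r-1}(T_l-F+1)\le CW,$$
where batch 0 adds at most $CW$ by (9). Together, the last two bounds give $\mathbb Eu_r\le CW$.

For $t\in[rF,(r+1)F)$, the timetable gives $D(t+u_r)\ge b_r+\chi_r(\min\{t-rF,T_r\})$, where $\chi_r$ is the schedule of batch $r$. Each coordinate of $D$ rises by at most one per interval. So $|x(t)|\le C(W+u_r)$ if batch $r$ is good, and $|x(t)|\le C(F+u_r)$ otherwise. Hence $Q\le CW=O(\epsilon^{-1}\log(1/\epsilon))$. ∎
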